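# Packing squares and cubes by checking only the largest items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study axis-parallel packings of $d$-dimensional cubes into a unit cube, for fixed $d\ge 2$. Given that the total volume is at most $1-\varepsilon$, we ask how many of the largest cubes must be checked in order to know that all the cubes fit.

We show that two suffice exactly up to volume $(2^d+1)/3^d$. For squares this is $5/9$, which improves the bound $6/11$ that arose in work on packing with conflicts. More generally, for every $m\ge2$, if the $m$ largest sides sum to at most 1 and the volume is at most $(m^d+1)/(m+1)^d$, then all the cubes fit. This constant is best possible.

For every $0<\varepsilon<1$, we show that a number of cubes polynomial in $1/\varepsilon$ suffices. In particular, a set of squares of area at most $1-\varepsilon$ fits if and only if its squares of side larger than $\varepsilon^{13}/(2\cdot10^6)$ fit. No item is discarded and the bin is not enlarged.

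Topic: Algorithms and discrete geometry

## 1 Introduction

It is NP-hard to decide whether a set of squares fits into a unit square [10], but packing algorithms have to make such decisions repeatedly. Two tests are cheap. One can compare the total area with a constant, and one can try all arrangements of a few large squares.

Epstein, Levin and van Stee [4] combined these tests in their algorithm for square packing with conflicts. Their analysis of *good sets* shows that squares of total area at most $6/11$ fit into a bin whenever the two largest do. This raises a question. What is the true constant, and how many squares must be checked as the area approaches 1?

We use the following definitions. An input is a list $I$ of $d$-dimensional cubes, called *items*, with sides $1\ge s_1\ge\dots\ge s_n>0$. Its volume is $\mathrm{vol}(I)=\sum_i s_i^d$. A *bin* is a copy of $[0,1]^d$. In a packing, the items are axis-parallel and have disjoint interiors. If a list has fewer than $N$ items, its "$N$ largest items" are the whole list.

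For $d\ge2$ and $0<\varepsilon<1$, let $N_d(\varepsilon)$ be the least positive integer $N$ such that every list of volume at most $1-\varepsilon$ fits into a bin whenever its $N$ largest items do.

For rectangles without rotations, no such number need exist. Consider $n+1$ rectangles of width $0.51$ and height $1/n$. Any $n$ of them fit, all of them do not, and their area tends to $0.51$.

**Volume conditions.** Moon and Moser [12] proved that squares of total area at most $1/2$ always fit. Meir and Moser [11] proved that cubes with largest side $x$ fit if their volume is at most $x^d+(1-x)^d$, and hence if it is at most $2^{1-d}$. Van Stee [15] gave an area guarantee of $9/16$ for bins filled with squares of side at most $1/3$. The bound $6/11$ is obtained in [4] by an algorithm called SixEleven. Sharp area conditions are also known for other containers, such as a disk [5].

**Adding small items.** In one dimension, suppose that the total size is at most $(1-\varepsilon)b$ and that the items larger than $\varepsilon$ are packed into $b$ bins. Then the other items can be added greedily. This observation underlies the scheme of Fernandez de la Vega and Lueker [6].

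For squares, a given packing may have no usable gap. An array of squares of side $2\delta$, with gaps slightly narrower than $\delta$, covers only about $4/9$ of the bin and leaves no room for a square of side $\delta$. The approximation scheme of Bansal et al. [1] therefore removes a class of medium items and packs them into additional bins. Its threshold for small items can be exponentially small in $1/\varepsilon$, or smaller. The knapsack algorithms for squares and cubes [7, 8, 9, 2] also give up some items. These results do not say when an entire list fits into the given bins.

**Our results.** In Section 2 we find the exact volume bound for lists whose $m$ largest items fit in a row, for all $m,d\ge2$. It is $(m^d+1)/(m+1)^d$. This is also the exact bound for lists with all sides at most $1/m$. For example, for sides at most $1/2$ the Meir–Moser theorem guarantees $2^{1-d}$, whereas the truth is $(2^d+1)/3^d$. The case $m=2$ determines precisely when $N_d(\varepsilon)=2$, and replaces $6/11$ by the optimal constant $5/9$.

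In Section 3 we extend the one-dimensional observation to every fixed dimension and every number of bins, with a threshold polynomial in $\varepsilon$. Some packed items may be moved, but none is lost. It follows that $N_d(\varepsilon)$ grows polynomially in $1/\varepsilon$. For squares, it is $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-26})$. We do not determine the exact exponent.

Section 2 builds on the layer estimate of Meir and Moser [11]. Section 3 controls the total perimeter of the free boxes, as is done for perfect packings by Chalcraft [3], Wästlund [16] and Tao [14]. Harren [7] uses a related surface bound. We combine this method with the rising sun argument of Riesz [13], which selects the items that keep their positions.

## 2 A sharp volume bound

This section is devoted to the following theorem.

**Theorem 1** *Let $d,m\ge2$ be integers. If the $m$ largest sides in $I$ sum to at most 1 and*
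$$\mathrm{vol}(I)\le \frac{m^d+1}{(m+1)^d},$$
*then $I$ fits into one bin. No larger constant has this property, even for lists with all sides at most $1/m$.*

The algorithm hangs the largest items from the ceiling of the bin and packs the rest in layers from the floor. The upper layers are packed around the hanging items. Section 2.1 places the big items, Section 2.2 adds the small ones, and Section 2.3 completes the proof.

Fix $m$ and put
$$\tau=\frac1{m+1},\qquad \lambda=m\tau=1-\tau,\qquad K_d=\lambda^d+\tau^d .$$
Thus $K_d$ is the constant of the theorem, and $K_1=1$. An item is *big* if its side exceeds $\tau$, and *small* otherwise. All lists are sorted by nonincreasing side. The last coordinate is called height, and $\mathrm{base}(X)$ is the sum of the $(d-1)$st powers of the sides in $X$.

### 2.1 The big items

A list $X$ of big items is *admissible in dimension $d$* if it has at most $m^d$ items and its $m$ largest sides sum to at most 1. We define its *standard placement* recursively.

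For $d=1$, put the first item at the upper end of $[0,1]$ and stack the others from 0.

For $d\ge2$, split $X$ into consecutive groups of $m^{d-1}$ items, where the last group may be shorter. There are at most $m$ groups, and each is admissible in dimension $d-1$. Give each group its first $d-1$ coordinates by the standard placement in that dimension. Every item of the first group touches the ceiling. The other groups stand in consecutive layers starting from the floor. The height of a layer is the side of its first item.

The sides of the first items of all the groups sum to at most 1. Hence the layers stay below every item of the first group, and the placement is valid. The position of an item does not depend on later items, so the restriction of a standard placement to a prefix is again standard.

### 2.2 Algorithm FloorCeiling

**Lemma 1** *Let $d\ge1$. Let $X$ be an admissible list in its standard placement, and let $Y$ be a list of small items. If $\mathrm{vol}(X)+\mathrm{vol}(Y)\le K_d$, then $Y$ can be added to the bin without moving $X$.*

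For $d\ge2$, let $C$ be the first group of $X$, which is empty if $X$ is empty. For $0\le z\le1$, let $C(z)$ consist of the items of $C$ with side larger than $1-z$. These are the hanging items that reach below height $z$, and they form a prefix of $C$. The function $\varphi(z)=\mathrm{base}(C(z))$ is nondecreasing, and
$$\int_0^1\varphi(z)\,dz=\mathrm{vol}(C). \tag{1}$$

**Algorithm FloorCeiling:**

1. The groups of $X$ other than $C$ form the first layers. If there are such groups, let $G$ be the last one. Add to its layer the longest prefix $Y'$ of $Y$ with $\mathrm{base}(G)+\mathrm{base}(Y')\le K_{d-1}$. If $\mathrm{base}(G)>K_{d-1}$, add nothing.

2. Repeat the following while unpacked items remain. Let $h$ be the side of the first one. Let $H$ be $h$ plus the total height of the existing layers.

   (a) If $H>1$, or if $h^{d-1}+\varphi(H)>K_{d-1}$, halt with failure.

   (b) Otherwise, open a layer of height $h$. Give it the longest prefix $Y'$ of the unpacked items with $\mathrm{base}(Y')+\varphi(H)\le K_{d-1}$.

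The items of each $Y'$ stand on the bottom of their layer. Their bases are positioned by Lemma 1 in dimension $d-1$, with $G$ (in Step 1) or $C(H)$ (in Step 2) as the list of big items.

**Proof of Lemma 1** We use induction on $d$. For $d=1$ the free space is one interval of length $1-\mathrm{vol}(X)$, and the claim is immediate.

Let $d\ge2$. The lists $G$ and $C(H)$ are in standard placement in dimension $d-1$, so by induction every layer is packed validly. It remains to show that the algorithm does not fail.

Suppose that it fails after $k\ge0$ layers have been formed. Let $h_1,\dots,h_k$ be their heights, and let $h_{k+1}$ be the side of the first unpacked item. Put $H_l=h_1+\dots+h_l$ and $h=h_1$. Define the nonincreasing function
$$f(z)=\max\{0,\lambda^{d-1}-\varphi(z)\}.$$
Since $h_{k+1}\le\tau$, failure implies that $H_{k+1}>1$ or $\varphi(H_{k+1})>\lambda^{d-1}$. In the second case $f$ vanishes on $[H_{k+1},1]$. In both cases,
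$$\sum_{l=1}^k h_{l+1}f(H_l)\ge\int_h^1 f(z)\,dz. \tag{2}$$

For $1\le l\le k$, take the items of layer $l$ except its first, together with the item that follows this layer in the list. Let $u_l$ be their total base. These $k$ sets are disjoint, and the $l$th set has volume at least $h_{l+1}u_l$. Hence $V=\mathrm{vol}(X)+\mathrm{vol}(Y)$ satisfies
$$V\ge\mathrm{vol}(C)+h^d+\sum_{l=1}^k h_{l+1}u_l. \tag{3}$$

There are three kinds of layers.

- If $h_{l+1}>\tau$, layer $l$ is a complete group. Then $u_l$ is the base of $m^{d-1}$ big items, so $u_l>\lambda^{d-1}\ge f(H_l)$.

- If $h_l\le\tau$, maximality in Step 2 gives $h_l^{d-1}+u_l+\varphi(H_l)>K_{d-1}$. As $u_l>0$, we again have $u_l>f(H_l)$.

- If $h_l>\tau\ge h_{l+1}$, Step 1 gives $u_l>K_{d-1}-h_l^{d-1}\ge f(H_l)-(h^{d-1}-\tau^{d-1})$. Since $h_{l+1}\le\tau<h$, we obtain
$$h_{l+1}u_l>h_{l+1}f(H_l)-(h^d-\tau^d).$$

The third kind occurs at most once, and only if $h>\tau$. Combining these bounds with (1), (2) and (3) gives
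$$V\ge \min\{h,\tau\}^d+\int_h^1\max\{\varphi(z),\lambda^{d-1}\}\,dz, \tag{4}$$
and the inequality is strict if $k\ge1$.

**Case 1** *$h\le\tau$.*

We have $V>h^d+(1-h)\lambda^{d-1}$. For $k\ge1$ this follows from the strictness of (4). For $k=0$ it follows from (4) and $\varphi(h)>\lambda^{d-1}$. Therefore
$$V-K_d>(\tau-h)\lambda^{d-1}-(\tau^d-h^d)\ge(\tau-h)\tau^{d-1}(m^{d-1}-d)\ge0 .$$

**Case 2** *$h>\tau$.*

Now $k\ge1$, and $C$ consists of $m^{d-1}$ items of side at least $h$. Admissibility gives $2h\le1$, and $\varphi(z)\ge(mh)^{d-1}\ge\lambda^{d-1}h/\tau$ for $z>1-h$. By (4),
$$V>\tau^d+\lambda^{d-1}\left(1-2h+\frac{h^2}{\tau}\right)=\tau^d+\lambda^{d-1}\left(\lambda+\frac{(h-\tau)^2}{\tau}\right)\ge K_d .$$

Both cases contradict $V\le K_d$. □

### 2.3 Sharpness and consequences

**Proof of Theorem 1** Any $m^d+1$ big items have volume larger than $K_d$. The big items of $I$ are therefore admissible, and Lemma 1 packs $I$.

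For sharpness, take $m^d+1$ equal items whose side lies in $(\tau,1/m]$. A packed item of this size contains a point of $\{\tau,2\tau,\dots,m\tau\}^d$ in its interior. There are only $m^d$ such points, so the list does not fit. Its volume tends to $K_d$ as the side tends to $\tau$. □

**Corollary 1** *Let $d\ge2$. We have $N_d(\varepsilon)=2$ if $2^{1-d}<1-\varepsilon\le(2^d+1)/3^d$, and $N_d(\varepsilon)>2^d$ if $1-\varepsilon>(2^d+1)/3^d$. For $\varepsilon\le1/3$ we have $N_d(\varepsilon)>(1/\varepsilon-2)^d$.*

**Proof** Two items fit together exactly when their sides sum to at most 1. So Theorem 1 with $m=2$ gives the upper bound, and two items of side slightly above $1/2$ give the matching lower bound.

In the sharpness example any $m^d$ items fit. Hence $N_d(\varepsilon)>m^d$ whenever $1-\varepsilon>K_d$. The second claim is the case $m=2$. For the third, take $m=\lfloor1/\varepsilon\rfloor-1$ and note that $1-K_d\ge1-K_2=2\lambda\tau>\tau\ge\varepsilon$. □

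The next statement has the form in which good sets are used in [4].

**Corollary 2** *Consider a list of squares whose two largest sides sum to at most 1, and in which the squares of side larger than $y$ have total area at most $5/9$. One bin can be packed with a prefix that contains all these squares, and that either is the whole list or has area larger than $5/9-y^2$.*

**Proof** Apply Theorem 1 to the longest prefix of area at most $5/9$. The next square, if there is one, has side at most $y$. □

For the value $y=1/88$ of [4], this guarantee exceeds $0.555$, whereas $6/11<0.546$.

## 3 A polynomial threshold for small items

We now allow the volume to be arbitrarily close to that of the bins.

**Theorem 2** *For every $d\ge2$ there is a constant $c_d$, with $c_2=13$, such that the following holds. Let $0<\varepsilon<1$, let $b$ be a positive integer, and put*
$$\delta=\frac{\varepsilon^{c_d}}{10^6\,d}.$$
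*A list of volume at most $(1-\varepsilon)b$ fits into $b$ bins if and only if its items of side larger than $\delta$ do.*

The proof chooses a scale $s\ge\delta$, keeps the items larger than $s$ in their given positions, and packs all other items anew. Section 3.1 gives a condition under which a list fits into a family of boxes. Section 3.2 partitions the free space into boxes. Section 3.3 finds a suitable scale, and Section 3.4 combines these steps.

For a box $B$ with sides $a_1,\dots,a_d$, let
$$\sigma(B)=\mathrm{vol}(B)\sum_{j=1}^d\frac1{a_j}.$$
This is half its surface area, and it is nondecreasing in each side. We call it the *surface* of $B$. The surface of a family of boxes is the sum of their surfaces. We use the parameters
$$(p,\theta)=\begin{cases}(1,\,1)&\text{if }d=2,\\ (2,\,1/3)&\text{if }d\ge3,\end{cases}\qquad\qquad s_0=\frac{\varepsilon^2}{2\cdot10^5\,d}.$$

### 3.1 An algorithm for a family of boxes

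A *$t$-block* is a box that is tiled by a nonempty grid of cubic cells of side $t$.

**Lemma 2** *Let $B$ be a box with sides at most 1, let $\rho=\sigma(B)/\mathrm{vol}(B)$, and let $0<t\le\theta/\rho$. Then $B$ can be partitioned into a $t$-block of volume $v\le t$ and a family of boxes of surface at most $\sigma(B)+p\rho v$.*

**Proof** Let $a_d$ be the shortest side, and put $P=\prod_{j<d}a_j$ and $\rho'=\sum_{j<d}1/a_j$. All sides exceed $t$, because $t\rho\le1$.

Cut off a layer of thickness $t$ in direction $d$. The rest of $B$ is a box of surface $\sigma(B)-tP\rho'$. In a corner of the layer, place the block with sides $t\lfloor a_j/t\rfloor$ for $j<d$. Its volume satisfies
$$t\ge v\ge tP\prod_{j<d}\Bigl(1-\frac t{a_j}\Bigr)\ge tP(1-t\rho').$$

Cutting along the block in directions $1,\dots,d-1$ in turn splits the rest of the layer into at most $d-1$ boxes. The $j$th of them has sides at most $t$ in directions $j$ and $d$, and at most $a_i$ in every other direction $i$. Its surface is thus at most
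$$\frac{tP}{a_j}\Bigl(2+t\sum_{i<d,\ i\ne j}\frac1{a_i}\Bigr).$$

For $d\ge3$, the total surface therefore exceeds $\sigma(B)$ by at most
$$tP\rho'(1+t\rho')\le v\rho'\,\frac{1+t\rho'}{1-t\rho'}\le2\rho v .$$
For $d=2$ the inner sum is empty, $\rho'\le\rho/2$, and $t\rho'\le1/2$. The excess is then at most $tP\rho'\le2v\rho'\le\rho v$. □

**Algorithm FillBoxes:**

1. Let $\eta=\varepsilon/(400d)$. Round each side up to an integer power of $1+\eta$.

2. Repeat the following while unpacked items remain.

   (a) Let $t$ be the rounded side of the first unpacked item. Choose a box $B$ of the current family that minimizes $\sigma(B)/\mathrm{vol}(B)$.

   (b) Partition $B$ by Lemma 2. Replace $B$ in the family by the resulting boxes other than the block.

   (c) Put the next items of rounded side $t$ into the cells of the block, until the cells or these items run out.

**Lemma 3** *Consider a family of boxes with sides at most 1, total volume $A\le b$ and surface at most $L$. Let $s_0\ge y_1\ge\dots\ge y_r$ be the sides of items of total volume at most $A-\varepsilon b$. Put $R_i=A-\sum_{l<i}y_l^d$. If*
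$$y_i\,LA^p\le0.95\,\theta\,R_i^{\,p+1}\qquad\text{for all } i, \tag{5}$$
*then FillBoxes packs all the items into the boxes.*

**Proof** Let $F$ and $S$ be the volume and the surface of the current family. We prove by induction that every iteration can be carried out and preserves
$$SF^p\le LA^p. \tag{6}$$

Consider an iteration in which item $i$ is the first unpacked item. Volume has been lost in two ways.

First, rounding multiplies volumes by at most $(1+\eta)^d\le1+\varepsilon/200$. This loses at most $\varepsilon b/200$.

Second, for each rounded side $t'$, at most one block has empty cells, and its volume is at most $t'$. Summing a geometric series, this loses at most
$$\frac{y_1(1+\eta)^2}{\eta}\le\frac{800\,d\,s_0}{\varepsilon}\le\frac{\varepsilon}{200}.$$

Since $R_i\ge\varepsilon b$, we get $F\ge R_i-\varepsilon b/100\ge0.99R_i$.

The chosen box has ratio $\rho\le S/F$. By (6) and (5),
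$$t\rho\le\frac{tLA^p}{F^{p+1}}\le\frac{0.95\,(1+\eta)}{0.99^3}\,\theta\le\theta .$$
So Lemma 2 applies. If the block has volume $v$, the new family has volume $F(1-v/F)$ and surface at most $S(1+pv/F)$. Since $(1+px)(1-x)^p\le e^{px}e^{-px}=1$ for $0\le x\le1$, inequality (6) is preserved. □

### 3.2 Partitioning the free space

**Lemma 4** *Suppose that items of sides $x_1,\dots,x_k$ are packed into $b$ bins and leave free volume $A>0$.*

*(i) If $d=2$, the free space can be partitioned into rectangles of total surface at most*
$$2b+2\sum_i x_i+\sqrt{8kA}.$$

*(ii) For every $d\ge2$ and every $w$ such that $1/w$ is a positive integer, it can be partitioned into boxes of total surface at most*
$$\frac{dA}{w}+2d(d+1)\sum_i(x_i+2w)^{d-1}.$$

**Proof** (i) If $k=0$, use the bins themselves. Otherwise put $w=\sqrt{A/(2k)}$. Draw horizontal lines across each bin at spacing $w$, with a uniformly random offset. Extend each vertical side of each item upwards and downwards, ignoring other items, until it reaches one of these lines or the boundary of the bin.

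With probability 1, no line passes through a corner of an item. Then every horizontal side of an item, and every extended vertical side, ends on the boundary of the bin or in the interior of a perpendicular segment. No face of the resulting subdivision has a reflex angle, so all faces are rectangles. Each face is either free or contained in an item.

Sum the perimeters of the free faces. The boundaries of the bins and of the items are counted at most once, and contribute at most $4b+4\sum_i x_i$. The parts of the lines inside the free space have expected length $A/w$. The $4k$ extensions have expected length at most $w/2$ each. Lines and extensions are counted at most twice.

The surface is half the perimeter, so its expectation is at most
$$2b+2\sum_i x_i+\frac Aw+2kw=2b+2\sum_i x_i+\sqrt{8kA}.$$
Some offset gives a surface no larger than this.

(ii) Divide each bin into a grid of cubes of side $w$. A cell whose interior meets no facet of an item is either free or contained in an item. The free cells of this kind have total surface at most $dA/w$.

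If the interior of a cell meets $q\ge1$ facets, cut the whole cell along their supporting hyperplanes. Each resulting box is free or contained in an item. Their total surface is at most $(d+q)w^{d-1}\le(d+1)q\,w^{d-1}$.

Each of the $2d$ facets of item $i$ meets the interiors of at most $(x_i/w+2)^{d-1}$ cells. Summing over the facets proves the claim. □

### 3.3 Choosing the scale

Let $I$ have volume at most $(1-\varepsilon)b$. For $t>0$, define
$$A(t)=b-\sum_{i:\,s_i>t}s_i^d .$$
This is the free volume left by the items larger than $t$. It is a nondecreasing step function with values in $[\varepsilon b,b]$.

We need a scale from which $A$ changes slowly in both directions. Slow change above the scale makes the surface of the free space small. Slow change below it gives condition (5).

**Lemma 5** *For all $\alpha,\beta>0$ there is an $s\in[s_0\varepsilon^{\alpha+\beta}/5,\ s_0]$ such that*
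$$A(t)\le A(s)\,(t/s)^{1/\alpha}\qquad\text{for all }t\ge s, \tag{7}$$
$$A(t)\ge A(s)\,(t/s)^{1/\beta}\qquad\text{for all }0<t\le s. \tag{8}$$

**Proof** The function $g(u)=\ln A(e^u)$ is nondecreasing and has finitely many jumps. Its values lie in an interval of length $\Lambda=\ln(1/\varepsilon)$. Define
$$g^+(u)=\sup_{h\ge0}\bigl(g(u+h)-h/\alpha\bigr),\qquad g^-(u)=\inf_{h\ge0}\bigl(g(u-h)+h/\beta\bigr).$$
Both functions are nondecreasing and take values in the same interval, and $g^-\le g\le g^+$.

On each interval where $g$ is constant, $g^+$ either equals $g$ or is the maximum of $g$ and a linear function of slope $1/\alpha$. So $g^+$ has slope $1/\alpha$ on the set $\{g^+>g\}$, apart from finitely many points. Its total increase is at most $\Lambda$, so this set has measure at most $\alpha\Lambda$. In the same way, $\{g^-<g\}$ has measure at most $\beta\Lambda$.

The permitted values of $\ln s$ form an interval of length $(\alpha+\beta)\Lambda+\ln5$. It contains a point at which $g^-=g=g^+$. These two equalities are (8) and (7). □

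**Lemma 6** *If (7) holds with $\alpha>1$, then for every integer $j$ with $1\le j\le d$,*
$$\sum_{i:\,s_i>s}s_i^{\,d-j}\le\frac{A(s)}{(\alpha j-1)\,s^j}.$$

**Proof** Write $s_i^{-j}=j\int_{s_i}^\infty t^{-j-1}dt$. The items with $s<s_i\le t$ have total volume $A(t)-A(s)$. Hence the sum equals
$$j\int_s^\infty\frac{A(t)-A(s)}{t^{j+1}}\,dt\le jA(s)\int_s^\infty\frac{(t/s)^{1/\alpha}-1}{t^{j+1}}\,dt=\frac{A(s)}{(\alpha j-1)s^j}.\qquad\square$$

### 3.4 The general algorithm

Put
$$\beta=p+1,\qquad \alpha=\begin{cases}9&\text{if }d=2,\\ 1+10d(d+1)(41d)^{d-1}&\text{if }d\ge3,\end{cases}\qquad c_d=\alpha+\beta+2 .$$
Then $c_2=13$ and $\delta=s_0\varepsilon^{\alpha+\beta}/5$. The following algorithm starts from a packing of the items larger than $\delta$ into $b$ bins.

**Algorithm Repack:**

1. Choose $s\in[\delta,s_0]$ by Lemma 5.
2. Keep the items larger than $s$ in place, and remove all other items from the bins.
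3. Partition the free space into boxes by Lemma 4.
4. Pack all items of side at most $s$ into these boxes by FillBoxes.

**Proof of Theorem 2** Necessity is clear. For sufficiency we show that Repack succeeds. Write $A=A(s)$, and let $x_1,\dots,x_k$ be the sides larger than $s$. We first show that Step 3 yields boxes of surface at most
$$L=0.95\,\theta A/s .$$

**Case 1** *$d=2$.*

Lemma 6 with $j=1$ and $j=2$ gives $\sum_i x_i\le A/(8s)$ and $k\le A/(17s^2)$. Also $2b\le0.01A/s$, because $A\ge\varepsilon b$ and $s\le\varepsilon/200$. By Lemma 4(i), the surface is at most
$$\left(0.01+\frac14+\sqrt{\frac8{17}}\right)\frac As<0.95\,\frac As .$$

**Case 2** *$d\ge3$.*

Since $10ds\le1$, there is a $w\in[10ds,20ds]$ such that $1/w$ is an integer. We have $x_i+2w\le41d\,x_i$. By Lemma 4(ii) and Lemma 6 with $j=1$, the surface is at most
$$\frac A{10s}+\frac{2d(d+1)(41d)^{d-1}}{\alpha-1}\cdot\frac As=0.3\,\frac As<\frac{0.95}{3}\cdot\frac As .$$

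It remains to check the hypotheses of Lemma 3. The boxes have total volume $A\le b$. The items $y_1\ge y_2\ge\dots$ of Step 4 have sides at most $s\le s_0$. Their total volume is $\mathrm{vol}(I)-(b-A)\le A-\varepsilon b$.

The number $R_i$ is $b$ minus the volume of all items that precede $y_i$ in $I$. For $t<y_i$, all these items are larger than $t$, so $R_i\ge A(t)$. Apply (8) and let $t$ tend to $y_i$ from below. Since $\beta=p+1$, we obtain
$$0.95\,\theta R_i^{\,p+1}\ge0.95\,\theta A^{p+1}\,\frac{y_i}{s}=y_i\,LA^p .$$
This is (5), so Step 4 packs all the remaining items. □

**Corollary 3** *Fix $d\ge2$, and let $\varepsilon$ and $\delta$ be as in Theorem 2.*

*(i) We have $N_d(\varepsilon)\le\delta^{-d}$. In particular, $N_2(\varepsilon)=O(\varepsilon^{-26})$.*

*(ii) If a packing of one bin leaves free volume at least $2\varepsilon$, its items can be rearranged to leave an empty cube of side $\delta$.*

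*(iii) For lists with rational sides and volume at most $1-\varepsilon$, one can decide whether they fit into a bin in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length.*

**Proof** A list of volume at most 1 has fewer than $\delta^{-d}$ items larger than $\delta$. This gives (i).

For (ii), add an item of side $\delta$. Its volume is at most $\varepsilon$, so Theorem 2 applies to the new list.

For (iii), it suffices to test the $N<\delta^{-d}$ items larger than $\delta$. For each pair, guess a coordinate that separates the two items and their order in that coordinate. There are at most $(2d)^{N^2}$ guesses, and each gives a system of linear inequalities for the positions. □

## 4 Conclusion

In every fixed dimension, whether cubes of volume at most $1-\varepsilon$ fit into a bin is decided by polynomially many of the largest ones. Up to volume $(2^d+1)/3^d$ it is decided by two.

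The exact growth of $N_d(\varepsilon)$ remains open. For squares the exponent lies between 2 and 26. In higher dimensions our upper bound on the exponent is $d^{O(d)}$, while the lower bound is $d$. Theorem 1 suggests a specific question for squares. Does every list of area at most $(m^2+1)/(m+1)^2$ fit whenever its $m^2$ largest squares do? The answer is positive for $m\le2$, and a positive answer for all $m$ would give $N_2(\varepsilon)=\Theta(\varepsilon^{-2})$.
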